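# Optimal adaptive estimation of derivatives from a convolution model with an arbitrary known kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function $f$ is convolved with a known square-integrable kernel $g$ and observed in Gaussian white noise. The target is $f^{(d)}$, under the mean integrated squared error (MISE). With no further condition on $g$, we ask which risk bounds a single estimator can satisfy on a family of Besov balls with indices $1\le p,r\le\infty$. We show that there are only two obstructions: the minimax risk of each ball, and a two-point modulus of continuity between balls. This characterization holds up to an absolute constant for every nested family. For the whole Besov scale, with parameters in a range that expands with $n$, it holds up to a factor $\log\log n$. The minimax risk enters the upper bound with a constant arbitrarily close to one. The estimator is built from nonadaptive, nearly minimax estimators, and we do not claim that it can be computed efficiently.

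## 1 Motivation

Consider the model
$$dY(t)=(f\star g)(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],\qquad \varepsilon=\sigma n^{-1/2}.\tag{1}$$
Here $W$ is a standard Brownian motion and $\star$ is periodic convolution. The functions $f$ and $g$ are real, 1-periodic and square integrable. The kernel $g$ and the constant $\sigma>0$ are known, and $f^{(d)}$ is to be estimated for a given integer $d\ge0$.

Chesneau (2010) studied this problem for ordinary smooth kernels, whose Fourier coefficients satisfy
$$|\mathcal F(g)(\ell)|\asymp(1+|\ell|)^{-\delta},\qquad \delta>1.\tag{2}$$
Put $\nu=\delta+d$ and $\gamma=(1/p-1/2)_+$. On the Besov balls $B^s_{p,r}(M)$ with $1\le p,r<\infty$, $s>1/p$ and $s>(2\nu+1)\gamma$, his block thresholding estimator attains the rate $n^{-2s/(2s+2\nu+1)}$, with a logarithmic loss when $p<2$.

Under (2), the results of Johnstone and Paul (2014) remove this loss and also give the rates for $\gamma<s\le(2\nu+1)\gamma$. Adaptation with the exact constant was obtained by Cavalier and Tsybakov (2002) for ellipsoids and polynomially decaying singular values, and by Zhang (2005) for Besov balls and direct observations. Boxcar kernels, which violate (2), are treated by Johnstone and Raimondo (2004), Johnstone et al. (2004) and Kerkyacharian et al. (2007). All these results use a description of the kernel that identifies good nonadaptive estimators.

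We drop (2) altogether. The Fourier coefficients of $g$ may oscillate, decay at any speed or vanish. Take classes $\Theta_i$ and desired bounds $\rho_i$ on the root MISE. Let $A$ be the smallest number such that one estimator has root MISE at most $A\rho_i$ on every $\Theta_i$. For a nested family of bounded, convex, symmetric classes we prove
$$\max(a,b/3)\le A\le(1+\eta)a+C\eta^{-3}b,\qquad 0<\eta\le1,$$
where $C$ is absolute. The number $a$ compares each $\rho_i$ with the minimax risk of $\Theta_i$ alone. The number $b$ is a deterministic quantity involving only pairs of functions. A version for non-nested families covers the Besov scale with $1\le p,r\le\infty$, up to a factor $\log\log n$ in the MISE.

There are two main consequences.

* Let $p,r,M$ be fixed and $s$ unknown. For every kernel, among the estimators with a given risk at $f=0$, one is best up to an absolute constant for all $s$ at once. Its risk is the minimax risk plus an explicit modulus.
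* Under a two-sided polynomial bound on $\mathcal F(g)$ that is weaker than (2), one estimator attains $1+o(1)$ times the minimax risk on an explicit range of $(s,p,r,M)$. Under (2), this range contains that of Chesneau's theorem.

The closest earlier result concerns a single linear functional. For that problem Cai and Low (2005), building on Donoho (1994) and Brown and Low (1996), expressed the cost of adaptation by a between-class modulus. Under the MISE, the minimax risk itself can be much larger than any such modulus. We show that the additional cost of adaptation is still a two-point quantity. Juditsky and Nemirovski (2022) used convex tests to aggregate estimators over finite unions of convex sets, starting from estimators with prescribed confidence, and obtained near optimality up to logarithmic factors. Our main step raises the confidence of an arbitrary estimator without multiplying its risk by a logarithm.

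Section 2 introduces the Besov balls, and Section 3 the risks and moduli. Section 4 constructs the estimator. The results are stated in Section 5 and proved in Section 6.

## 2 Wavelets and Besov balls

### 2.1 Wavelets

Let $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be periodised real Meyer wavelets. Together with the constant function, which we count in level $0$, they form an orthonormal basis of $L^2_{per}([0,1])$. We write $\beta_j(h)$ for the vector of level-$j$ coefficients of $h$, $|\cdot|_p$ for the $\ell^p$ norm and $\|\cdot\|$ for the $L^2$ norm. For each real $x$ (Meyer, 1992),
$$\sum_{\ell\in\mathbb Z}(1+|\ell|)^{2x}|\mathcal F(h)(\ell)|^2\asymp\sum_{j\ge0}2^{2jx}|\beta_j(h)|_2^2.\tag{3}$$

### 2.2 Besov balls

Let $H=L^2_{per}([0,1])$ if $d=0$, and let $H$ be its subspace of mean-zero functions if $d\ge1$. For $1\le p,r\le\infty$, $M>0$ and $s>\gamma=(1/p-1/2)_+$, set
$$B^s_{p,r}(M)=\Big\{h\in H:\ \Big|\big(2^{j(s+1/2-1/p)}|\beta_j(h)|_p\big)_{j\ge0}\Big|_r\le M\Big\}.$$
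Every $h$ in this ball satisfies
$$|\beta_j(h)|_2\le\sqrt2\,M2^{-j(s-\gamma)}.\tag{4}$$

A *class* is a nonempty bounded convex set $\Theta\subset H$ with $\Theta=-\Theta$. A *chain* is a family of classes totally ordered by inclusion. Besov balls are classes, and for fixed $p,r,M$ they form a chain.

We denote by $\mathcal B_n$ the family of all Besov balls with
$$1\le p,r\le\infty,\qquad \gamma+1/\log n\le s\le\log n,\qquad 1/n\le M\le n.$$
Each fixed ball belongs to $\mathcal B_n$ for all large $n$.

## 3 Preliminary study

### 3.1 Risks and moduli

Write $u=f^{(d)}$, and define a bounded operator $K:H\to H$ by
$$\mathcal F(Ku)(\ell)=(2\pi \mathrm i\ell)^{-d}\mathcal F(g)(\ell)\mathcal F(u)(\ell),$$
where $\ell=0$ is omitted if $d\ge1$. Model (1) provides
$$Y(h)=\langle Ku,h\rangle+\varepsilon W(h),\qquad h\in H,$$
and we call the law of these data $P_u$. If $d\ge1$, the remaining observation $\int_0^1dY$ is independent of them and depends only on the mean of $f$. Our estimator ignores it, and our lower bounds take that mean to be zero. Randomized estimators are allowed, since averaging over the randomization does not increase the MISE.

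For an estimator $T$ and a class $\Theta$, define
$$R(T,\Theta)=\sup_{u\in\Theta}\big(E_u\|T-u\|^2\big)^{1/2},\qquad R_\varepsilon(\Theta)=\inf_TR(T,\Theta),$$
$$\omega(x;\Theta)=\sup\{\|h\|:\ h\in\Theta,\ \|Kh\|\le x\}.$$
Thus $R_\varepsilon(\Theta)^2$ is the minimax MISE. Both $R_x(\Theta)$ and $\omega(x;\Theta)$ are nondecreasing in $x$ and $\Theta$, and jointly homogeneous of degree one. Hence, for $L\ge1$,
$$R_{L\varepsilon}(\Theta),\ R_\varepsilon(L\Theta)\le LR_\varepsilon(\Theta),\qquad \omega(Lx;\Theta),\ \omega(x;L\Theta)\le L\omega(x;\Theta).\tag{5}$$

### 3.2 The adaptation problem

Let $(\Theta_i)_{i\in I}$ be classes with targets $\rho_i>0$. The quantity to be determined is
$$A=\inf_T\sup_{i\in I}\frac{R(T,\Theta_i)}{\rho_i}.$$
Put $\rho_{ij}=\max(\rho_i,\rho_j)$ and $q_{ij}=\rho_{ij}/\min(\rho_i,\rho_j)$. For $w\ge1$, define
$$a=\sup_i\frac{R_\varepsilon(\Theta_i)}{\rho_i},\qquad b_w=\sup_{i,j}\frac{\omega\big(\varepsilon\sqrt{\log(ewq_{ij})};\,\Theta_i+\Theta_j\big)}{\rho_{ij}}.$$
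By (5),
$$b_w\le b_{w'}\le\sqrt{1+\log(w'/w)}\;b_w\qquad(w'\ge w).\tag{6}$$

### 3.3 Linear functionals

We use the following form of the duality in Donoho (1994).

**Lemma 1.** *Let $\Theta$ be a class, $x>0$ and $\|v\|\le1$. There is $\kappa\in H$ such that*
$$\sup_{h\in\Theta}|\langle h,v\rangle-\langle Kh,\kappa\rangle|+x\|\kappa\|\le\omega(x;\Theta).$$

## 4 List selection estimator

In this section $I$ is finite, and every interval $[x,2x)$ contains $\rho_i$ for at most $D$ indices $i$. Section 6 reduces the general case to this one. Fix $0<\eta\le1/4$ and positive numbers $\bar a\ge a$ and $\bar b\ge b_D$. Set
$$\tau=\eta^2/6,\qquad \lambda=22\,\bar b\,\eta^{-3/2},\qquad x_{ij}=\log(eDq_{ij}).$$

Let $W_0,W_1,\dots$ be independent auxiliary white noises on $H$. The processes
$$Y'=Y+\varepsilon\eta^{1/2}W_0,\qquad Y''=Y-\varepsilon\eta^{-1/2}W_0$$
are independent observations of $Ku$. Their noise levels are $\varepsilon\sqrt{1+\eta}$ and $\varepsilon\sqrt{1+1/\eta}$.

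**Step 1: the list.** By (5), there is an estimator $S_i$ for the noise level $(1+\eta)\varepsilon$ whose root MISE on $\Theta_i$ is at most $(1+\eta)^2\bar a\rho_i$. For $\alpha=(i,k)$ with $i\in I$ and $k\ge1$, define the candidate
$$T_\alpha=S_i\big(Y'+\varepsilon\sqrt{\eta(1+\eta)}\,W_k\big).$$
Its weight relative to $j\in I$ is
$$t_{j\alpha}=\rho_jq_{ij}k^\tau\ \ge\rho_j.$$
Let $v_{\alpha\alpha'}=(T_\alpha-T_{\alpha'})/\|T_\alpha-T_{\alpha'}\|$, with $0/0=0$.

**Step 2: the pilot.** For $l,j\in I$ and each pair $\alpha,\alpha'$, let $\kappa=\kappa_{lj\alpha\alpha'}$ be the first element of a fixed dense sequence in $H$ such that
$$\sup_{h\in\Theta_l+\Theta_j}|\langle h,v_{\alpha\alpha'}\rangle-\langle Kh,\kappa\rangle|+\varepsilon\sqrt{x_{lj}}\,\|\kappa\|\le2\bar b\rho_{lj}.\tag{7}$$
It exists by Lemma 1 and the continuity of the left side in $\kappa$. Put $m_{lj\alpha\alpha'}=\max(\rho_l,t_{j\alpha},t_{j\alpha'})$. For $j\in I$ and $h\in\Theta_j$, define
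$$\Delta(j,h)=\lambda\rho_j+\sup_{l,\alpha,\alpha'}\Big(\big|Y''(\kappa_{lj\alpha\alpha'})-\langle Kh,\kappa_{lj\alpha\alpha'}\rangle\big|-\lambda m_{lj\alpha\alpha'}\Big)_+.$$
Choose $(\hat\jmath,\tilde u)$, with $\tilde u\in\Theta_{\hat\jmath}$, minimizing $\Delta$ up to an error $\lambda\min_i\rho_i$.

The norms $\|\kappa_{lj\alpha\alpha'}\|$ are uniformly bounded, so $\Delta(j,\cdot)$ is either Lipschitz or identically infinite. The choice can therefore be made measurably within countable dense subsets of the classes.

**Step 3: the selection.** The estimator is
$$\hat u=T_{\hat\alpha},\qquad \hat\alpha\in\arg\min_\alpha\big\{\|T_\alpha-\tilde u\|^2+27\eta^{-1}\lambda^2t_{\hat\jmath\alpha}^2\big\}.\tag{8}$$
The minimum exists because the weights tend to infinity with $k$.

**Remark 1.** Every candidate uses almost all the information in the data. The confidence comes from the length of the list, which is paid for only through the modulus. The pilot need not be close to $u$ in norm. It only has to be accurate in the directions $v_{\alpha\alpha'}$.

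**Remark 2.** Splitting Gaussian data by adding noise follows Nemirovski (2000). Step 2 is in the spirit of Goldenshluger and Lepski (2011). Step 1 is related to the blowing-up argument of Ahlswede, Gács and Körner (1976), and to its version by reverse hypercontractivity in Liu, van Handel and Verdú (2017).

## 5 Main results

Theorem 1 shows that the two quantities of Section 3.2 suffice to control adaptation.

**Theorem 1.** *Consider model (1) with any $g\in L^2_{per}([0,1])$ and any integer $d\ge0$. Let $(\Theta_i)_{i\in I}$ be classes with targets $\rho_i>0$. Assume one of the following:*

*(i) the family is a union of $w$ chains, $n\ge1$ and $0<\eta\le1$;*

*(ii) the family is contained in $\mathcal B_n$, $w=(\log n)^{19}$, $n\ge n_0(g,\sigma)$ and $1/\log n\le\eta\le1$.*

*Then there is an estimator $T$ such that*
$$R(T,\Theta_i)\le\big((1+\eta)a+C\eta^{-3}b_w\big)\rho_i\qquad\text{for all }i\in I,\tag{9}$$
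*where $C$ is an absolute constant.*

Theorem 2 shows that both are necessary.

**Theorem 2.** *For every $g$, $d$, $n$ and every family of classes and targets,*
$$A\ge\max(a,\,b_1/3).$$

Together with (6), the two theorems give
$$c\,(a+b_1)\le A\le C\big(a+\sqrt{\log(ew)}\,b_1\big)$$
with absolute constants. This determines $A$ up to a constant for a bounded number of chains. On $\mathcal B_n$ it determines $A^2$ up to a factor $\log\log n$. We do not know whether that factor is needed. The theorems take the nonadaptive risks $R_\varepsilon(\Theta_i)$ as inputs and do not evaluate them.

For one chain, the best targets can be written down. For $\rho_0>0$, set
$$\Omega(\rho_0;\Theta)=\sup\big\{\|h\|:\ h\in\Theta,\ \|Kh\|^2\le\varepsilon^2\log(e+\|h\|/\rho_0)\big\}.$$

**Corollary 1.** *Let $g$, $d$ and $n$ be arbitrary. Fix a chain, for example $\{B^s_{p,r}(M):s>\gamma\}$ with $p,r,M$ fixed. For every $\rho_0>0$ and $0<\eta\le1$, there is an estimator $T$ with $R(T,\{0\})\le\rho_0$ such that, on every class $\Theta$ of the chain,*
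$$R(T,\Theta)\le(1+\eta)R_\varepsilon(\Theta)+C\eta^{-5}\Omega(\rho_0;\Theta)+\rho_0,$$
*with $C$ absolute. Conversely, every estimator $S$ with $R(S,\{0\})\le\rho_0$ satisfies, on every class,*
$$R(S,\Theta)\ge\max\big(R_\varepsilon(\Theta),\ \Omega(\rho_0;\Theta)/7\big).$$

Take $\eta=1$. If $R(S,\{0\})=\rho_0$, then $R(T,\Theta)\le CR(S,\Theta)$ along the whole chain. Thus the single number $\rho_0$ describes all the trade-offs between smoothness levels.

Moreover, $\omega(\varepsilon;\Theta)\le3R_\varepsilon(\Theta)$ by Theorem 2. With $\rho_0=1/n$, (5) then gives a MISE of order at most $R_\varepsilon(\Theta)^2\log n+n^{-2}$ on each fixed class of the chain, whatever the kernel.

The next result adapts to all four Besov parameters.

**Corollary 2.** *Suppose that, for some $\delta>0$ and $0\le\mu<1/2$,*
$$c(1+|\ell|)^{-\delta-\mu}\le|\mathcal F(g)(\ell)|\le C(1+|\ell|)^{-\delta},\qquad\ell\in\mathbb Z,\tag{10}$$
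*and put $\nu=\delta+d$. There are estimators $T_n$, depending only on $g,d,\sigma,n$, such that*
$$\sup_{f^{(d)}\in B^s_{p,r}(M)}E\|T_n-f^{(d)}\|^2=(1+o(1))\inf_T\sup_{f^{(d)}\in B^s_{p,r}(M)}E\|T-f^{(d)}\|^2$$
*for all fixed $1\le p,r\le\infty$, $M>0$ and $s$ with $(1-2\mu)s>(2\nu+1)\gamma$.*

Under (2) we may take $\mu=0$. By (3), the unbiased coefficient estimates then have the form $\beta_{j,k}+\varepsilon2^{j\nu}z_{j,k}$, where the covariance of the Gaussian sequence $z$ lies between two multiples of the identity. In that model, Theorem 3.1 of Johnstone and Paul (2014) gives the minimax order $n^{-2s/(2s+2\nu+1)}$ when $s>(2\nu+1)\gamma$ and $s+\nu>1/p$. Corollary 2 therefore replaces the bound of Chesneau (2010, Theorem 1), on its entire range, by $1+o(1)$ times the minimax risk.

**Remark 3.** Corollary 2 fails at $\mu=1/2$, even for $p\ge2$. Let $\delta>1$, and take $\mathcal F(g)(\ell)=(1+|\ell|)^{-\delta}$, with $\delta$ replaced by $\delta+1/2$ when $|\ell|$ is a power of two. For $p\ge2$, Fourier truncation still has MISE $O(n^{-2s/(2s+2\nu+1)})$.

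An estimator that attains this rate for some $s_1>s$ has root risk at zero at most $\rho_0=Cn^{-s_1/(2s_1+2\nu+1)}$. Take $h(t)=c2^{-js}\cos(2\pi2^jt)$, with $2^{j(2s+2\nu+1)}\asymp n/\log n$ and $c$ small. This function shows that
$$\Omega(\rho_0;B^s_{p,r}(M))^2\ge c'(\log n/n)^{2s/(2s+2\nu+1)}.$$
By Corollary 1, a logarithmic loss is unavoidable for this kernel.

## 6 Proofs

The constants $c$ and $C$ may change from line to line. They are absolute, except in the proof of Corollary 2.

**Proof of Lemma 1.** Define
$$\phi(y)=\sup\{\langle h,v\rangle:\ h\in\Theta,\ \|Kh-y\|\le x\},$$
with $\sup\emptyset=-\infty$. This function is concave and bounded above, and it is nonnegative for $\|y\|\le x$. It is therefore continuous at $0$ and has a supergradient $\kappa$ there.

For $h\in\Theta$, take $y=Kh-x\kappa/\|\kappa\|$, or $y=Kh$ if $\kappa=0$. Then
$$\langle h,v\rangle\le\phi(y)\le\phi(0)+\langle Kh,\kappa\rangle-x\|\kappa\|.$$
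Since $\phi(0)\le\omega(x;\Theta)$ and $\Theta=-\Theta$, the lemma follows. ∎

**Proof of Theorem 1.** We first analyse the estimator (8) in the setting of Section 4. Fix $i\in I$ and $u\in\Theta_i$. Let $\mathcal L$ be the sigma-field generated by $Y',W_1,W_2,\dots$. It is independent of $Y''$. We need one property of the list and one of the pilot.

**Proposition 1 (List condition).** *Let $N$ be the first $k$ such that $\|T_{(i,k)}-u\|^2\le(1+\eta)^5\bar a^2\rho_i^2$. Then $EN^{2\tau}\le3$.*

**Proof of Proposition 1.** We use a special case of reverse hypercontractivity.

**Lemma 2 (Borell, 1982).** *Let $\xi,\xi'$ be independent standard Gaussian vectors. For a measurable $\varphi$ with values in $[0,1]$, put $U\varphi(z)=E\varphi(\vartheta z+\sqrt{1-\vartheta^2}\,\xi')$. If $0<\theta<1$, $\vartheta\ge0$ and $\vartheta^2\le(1-\theta)/(1+\theta)$, then*
$$E\big(U\varphi(\xi)\big)^{-\theta}\le\frac1{E\varphi(\xi)^\theta}\le\frac1{E\varphi(\xi)}.$$

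The bound by $1/E\varphi(\xi)$ extends to infinite Gaussian sequences. Indeed, $U$ commutes with conditioning on finitely many coordinates, so martingale convergence and Fatou's lemma apply.

Write $Y'=Ku+\varepsilon\sqrt{1+\eta}\,\xi$ and $\vartheta=(1+\eta)^{-1/2}$. Then
$$T_{(i,k)}=S_i\Big(Ku+(1+\eta)\varepsilon\big(\vartheta\xi+\sqrt{1-\vartheta^2}\,W_k\big)\Big).$$
Let $\varphi(z)$ be the indicator of
$$\|S_i(Ku+(1+\eta)\varepsilon z)-u\|^2\le(1+\eta)^5\bar a^2\rho_i^2.$$
Markov's inequality gives $E\varphi(\xi)\ge1-(1+\eta)^{-1}\ge\eta/2$. The value $\theta=\eta/3$ is allowed in Lemma 2, because $(1-\eta/3)(1+\eta)\ge1+\eta/3$. Hence
$$E(U\varphi(\xi))^{-\eta/3}\le2/\eta.$$
Given $\xi$, the variable $N$ is geometric with mean $1/U\varphi(\xi)$. Two applications of Jensen's inequality yield
$$EN^{\eta^2/3}\le E(U\varphi(\xi))^{-\eta^2/3}\le(2/\eta)^\eta\le e^{2/e}<3.\qquad∎$$

**Proposition 2 (Pilot condition).** *There is a random variable $V\ge\lambda\max(\rho_i,\rho_{\hat\jmath})$ such that $E(V^4\mid\mathcal L)\le C\lambda^4\rho_i^4$ and, for all $\alpha,\alpha'$,*
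$$|\langle\tilde u-u,v_{\alpha\alpha'}\rangle|\le4V+3\lambda t_{\hat\jmath\alpha}+3\lambda t_{\hat\jmath\alpha'}.\tag{11}$$

**Proof of Proposition 2.** Grouping the targets into dyadic intervals gives, for each $j$,
$$\sum_lq_{lj}^{-1}\le4D,\qquad \sum_\alpha(\rho_j/t_{j\alpha})^{2/\tau}=\sum_lq_{lj}^{-2/\tau}\sum_{k\ge1}k^{-2}\le8D.\tag{12}$$
Set $\zeta_{lj\alpha\alpha'}=Y''(\kappa_{lj\alpha\alpha'})-\langle Ku,\kappa_{lj\alpha\alpha'}\rangle$ and
$$Z=\sup_{(l,j):\ l=i\text{ or }j=i}\ \sup_{\alpha,\alpha'}\big(|\zeta_{lj\alpha\alpha'}|-\lambda m_{lj\alpha\alpha'}\big)_+.$$

*Moment of $Z$.* Consider one term of this supremum, and drop the indices of $\zeta$ and $m$. Given $\mathcal L$, the variable $\zeta$ is centred Gaussian. By (7), its variance is at most
$$\varsigma^2=\frac{8\bar b^2\rho_{lj}^2}{\eta x_{lj}}\le\lambda^2\rho_i^2q_{lj}^2.$$
Integrating the Gaussian tail gives
$$E\big((|\zeta|-\lambda m)_+^4\mid\mathcal L\big)\le16\varsigma^4\exp\Big(-\frac{\lambda^2m^2}{2\varsigma^2}\Big)\le16\varsigma^4e^{-5y/\tau},\qquad y=x_{lj}(m/\rho_{lj})^2,$$
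where we used $22^2/16\ge30$.

Since $m\ge\rho_{lj}$ and $x_{lj}\ge1$, we have $y\ge x_{lj}+\log(m/\rho_{lj})$. Thus $y\ge\log(Dq_{lj})$ and $y\ge\log(m/\rho_j)$. As $1/\tau\ge6$ and $m^2\ge t_{j\alpha}t_{j\alpha'}$, it follows that
$$e^{-5y/\tau}\le(Dq_{lj})^{-6}(\rho_j/t_{j\alpha})^{2/\tau}(\rho_j/t_{j\alpha'})^{2/\tau}.$$
Bounding the supremum by the sum and using (12), we obtain
$$E(Z^4\mid\mathcal L)\le C\lambda^4\rho_i^4D^{-4}\sum_jq_{ij}^{-2}\le C\lambda^4\rho_i^4.$$

*Accuracy of the pilot.* Put $V=2\lambda\rho_i+Z$. Since $\Delta(i,u)\le\lambda\rho_i+Z$, we have $\Delta(\hat\jmath,\tilde u)\le V$. In particular $\lambda\rho_{\hat\jmath}\le V$.

Take $\kappa=\kappa_{i\hat\jmath\alpha\alpha'}$ and $m=m_{i\hat\jmath\alpha\alpha'}$. The definitions of $\Delta$ and $Z$ give
$$|\langle K(\tilde u-u),\kappa\rangle|\le(V+\lambda m)+(Z+\lambda m).$$
Since $\tilde u-u\in\Theta_i+\Theta_{\hat\jmath}$, (7) yields
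$$|\langle\tilde u-u,v_{\alpha\alpha'}\rangle|\le2V+2\lambda m+2\bar b\rho_{i\hat\jmath}\le2V+3\lambda m.$$
Finally, $m\le\rho_i+t_{\hat\jmath\alpha}+t_{\hat\jmath\alpha'}$ and $3\lambda\rho_i\le2V$. This proves (11). ∎

*Risk of the estimator (8).* Let $\alpha=(i,N)$. We have the identity
$$\|\hat u-u\|^2-\|T_\alpha-u\|^2=\|\hat u-\tilde u\|^2-\|T_\alpha-\tilde u\|^2+2\langle\tilde u-u,\hat u-T_\alpha\rangle.$$
By (8), the difference of squares on the right is at most $27\eta^{-1}\lambda^2(t_{\hat\jmath\alpha}^2-t_{\hat\jmath\hat\alpha}^2)$. By (11), the last term is at most
$$\eta\|\hat u-T_\alpha\|^2+\eta^{-1}\big(48V^2+27\lambda^2t_{\hat\jmath\alpha}^2+27\lambda^2t_{\hat\jmath\hat\alpha}^2\big).$$
The terms in $t_{\hat\jmath\hat\alpha}$ cancel. Since $\|\hat u-T_\alpha\|^2\le2\|\hat u-u\|^2+2\|T_\alpha-u\|^2$, we get
$$(1-2\eta)\|\hat u-u\|^2\le(1+2\eta)(1+\eta)^5\bar a^2\rho_i^2+\eta^{-1}\big(48V^2+54\lambda^2t_{\hat\jmath\alpha}^2\big).$$
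Moreover,
$$t_{\hat\jmath\alpha}=\max(\rho_i,\rho_{\hat\jmath}^2/\rho_i)N^\tau\le\frac{V^2N^\tau}{\lambda^2\rho_i}.$$
The variable $N$ is $\mathcal L$-measurable, so Propositions 1 and 2 give $Et_{\hat\jmath\alpha}^2\le C\rho_i^2$ and $EV^2\le C\lambda^2\rho_i^2$. Therefore
$$R(\hat u,\Theta_i)\le\big((1+C\eta)\bar a+C\eta^{-2}\bar b\big)\rho_i.\tag{13}$$

*Case (i), finite families.* We may assume that $a$ and $b_w$ are finite. Let $0<\eta\le1/4$. Within each chain, group the classes whose targets lie in the same interval $[(1+\eta)^k,(1+\eta)^{k+1})$, $k\in\mathbb Z$. Keep the largest class of each group, with its own target.

The retained family meets the condition of Section 4 with $D=3w/\eta$, and (6) gives $b_D\le\sqrt{3/\eta}\,b_w$. Each original class $\Theta_i$ lies in a retained class whose target is at most $(1+\eta)\rho_i$. Apply (13), and then replace $\eta$ by $c\eta$. We obtain, for every $\eta\in(0,1]$ and every
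$$A'>A_0:=(1+\eta)a+C\eta^{-3}b_w,$$
an estimator with $R(T,\Theta_i)\le A'\rho_i$ for all $i$. Averaging over the auxiliary noises makes it nonrandomized.

*Case (i), arbitrary families.* All the laws $P_u$ are equivalent. For $i\in I$ and $A'>A_0$, consider the set
$$\{T\in L^2(P_0;H):\ R(T,\Theta_i)\le A'\rho_i\}.$$
It is convex, closed by Fatou's lemma, and bounded because $0\in\Theta_i$. It is therefore weakly compact. By the finite case, these sets have the finite intersection property. Any element of their intersection satisfies (9).

*Case (ii).* Again assume that $a$ and $b_w$ are finite. Put $\eta'=\eta/8$ and $J=\lceil(\log n)^3\rceil$, and let $u^J$ be the part of $u$ on the levels $j\le J$. By (4), for $n\ge n_0$ and every $u$ in a ball of $\mathcal B_n$,
$$\|u\|\le n^2,\qquad \|u-u^J\|\le n^22^{-(\log n)^2}.\tag{14}$$
Each such ball contains $\psi_{0,0}/n$. Inequality (15) below, which is proved independently, then gives $a\rho_i\ge R_\varepsilon(\Theta_i)\ge1/(3n)$ for $n\ge n_0$. In particular, the targets are bounded away from zero.

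For a nonzero function supported on the levels $j\le J$, the logarithm of its Besov norm is $CJ$-Lipschitz in $(s,1/p,1/r)$. Partition the range of $(s,1/p,1/r,\log M)$ into cells of side $c\eta'/J$. If $\Theta_i$ and $\Theta_{i'}$ have parameters in the same cell and $u\in\Theta_i$, then $u^J\in(1+\eta')\Theta_{i'}$. The number of cells is at most $C(J/\eta)^4(\log n)^2\le w$.

In each occupied cell, choose $i'$ with $\rho_{i'}$ at most $1+\eta'$ times the infimum of the targets in that cell. Apply case (i), with $\eta'$, to the classes $(1+\eta')\Theta_{i'}$ and the targets $\rho_{i'}$, each class forming its own chain. Project the resulting estimator onto $\{\|h\|\le n^2\}$ and call it $T$. By (5), for $u\in\Theta_i$,
$$\big(E_{u^J}\|T-u^J\|^2\big)^{1/2}\le\big((1+\eta')^3a+C\eta^{-3}b_w\big)\rho_i.$$

By (14), the total variation distance between $P_u$ and $P_{u^J}$ is at most $\|K(u-u^J)\|/\varepsilon\le n^{-8}$. Also $\|T-u^J\|^2\le4n^4$ and $\|u-u^J\|\le n^{-2}$. Passing from $u^J$ to $u$ thus increases the root risk by at most $3n^{-2}\le9a\rho_i/n$. Since $(1+\eta')^3+9/n\le1+\eta$ for $n\ge n_0$, (9) follows. ∎

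**Proof of Theorem 2.** The bound $A\ge a$ is immediate. For the other bound we use the argument of Brown and Low (1996). For any $u,u'\in H$,
$$E_{u'}(dP_u/dP_{u'})^2=\exp(\|K(u-u')\|^2/\varepsilon^2).$$
Start from $\|u-u'\|\le E_u\|T-u\|+E_u\|T-u'\|$ and apply the Cauchy–Schwarz inequality. This gives
$$\|u-u'\|\le\big(E_u\|T-u\|^2\big)^{1/2}+e^{\|K(u-u')\|^2/(2\varepsilon^2)}\big(E_{u'}\|T-u'\|^2\big)^{1/2}.\tag{15}$$

Suppose that $R(T,\Theta_i)\le A'\rho_i$ for all $i$. Let $\rho_j\le\rho_i$, and take $h\in\Theta_i+\Theta_j$ with $\|Kh\|^2\le\varepsilon^2\log(e\rho_i/\rho_j)$. By symmetry, $h=u-u'$ with $u\in\Theta_i$ and $u'\in\Theta_j$. Then (15) gives
$$\|h\|\le A'\rho_i+A'\sqrt{e\rho_i\rho_j}\le3A'\rho_i.$$
Hence $b_1\le3A'$. ∎

**Proof of Corollary 1.** Add $\{0\}$ to the chain. For $\Lambda\ge1$, take the targets
$$\rho_\Theta=R_\varepsilon(\Theta)+\Lambda\Omega(\rho_0;\Theta)+\rho_0/2.$$
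They are nondecreasing along the chain, and $a\le1$. With $L^2=1+\log(2e\Lambda)$, we have
$$\log(2e\rho_\Theta/\rho_0)\le L^2\log\big(e+\rho_\Theta/(\Lambda\rho_0)\big).$$

Let $h\in\Theta$ satisfy $\|Kh\|^2\le\varepsilon^2\log(2e\rho_\Theta/\rho_0)$. If $\|h/L\|>\rho_\Theta/\Lambda$, then $h/L$ is admissible in the definition of $\Omega(\rho_0;\Theta)$. This contradicts $\Omega(\rho_0;\Theta)\le\rho_\Theta/\Lambda$. Thus $\|h\|\le L\rho_\Theta/\Lambda$.

For $\Theta'\subset\Theta$ we have $\Theta+\Theta'\subset2\Theta$ and $\rho_{\Theta'}\ge\rho_0/2$, so (5) gives $b_1\le2L/\Lambda$. Take $\Lambda=C_1\eta^{-5}$ with $C_1$ a large absolute constant. Theorem 1(i), applied with $\eta/2$, gives $R(T,\Theta)\le(1+\eta)\rho_\Theta$. This proves both upper bounds.

For the converse, put $Q=R(S,\Theta)$, so that $Q\ge R_\varepsilon(\Theta)$. The root risk of $S$ at zero is at most $\min(Q,\rho_0)$. If $h$ is admissible for $\Omega(\rho_0;\Theta)$, then (15) with $(u,u')=(h,0)$ gives
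$$\|h\|\le Q+\sqrt{e+\|h\|/\rho_0}\,\min(Q,\rho_0)\le3Q+\sqrt{\|h\|Q}.$$
Therefore $\|h\|\le7Q$. ∎

**Proof of Corollary 2.** Let $\|h\|_*^2=\sum_j2^{-2j(\nu+\mu)}|\beta_j(h)|_2^2$. By (3) and (10), $\|h\|_*\le C\|Kh\|$. For $\Theta\in\mathcal B_n$, set
$$\omega_*(\Theta)=\sup\{\|h\|:\ h\in\Theta,\ \|h\|_*^2\le\log n/n\},\qquad \rho_\Theta=R_\varepsilon(\Theta)+(\log n)^4\omega_*(\Theta)+1/n.$$
Then $a\le1$. By (14), the targets lie in $[1/n,n^3]$ for large $n$. With $w=(\log n)^{19}$, all the logarithms in $b_w$ are therefore at most $C\log n$.

Let $h=h_1+h_2$ with $h_1\in\Theta$ and $h_2\in\Theta'$. Let $h'$ keep the wavelet coefficients of $h$ at the positions where the coefficient of $h_1$ is at least as large in modulus as that of $h_2$. Then $h'\in2\Theta$ and $h-h'\in2\Theta'$, and neither has a larger norm $\|\cdot\|_*$ than $h$. By scaling,
$$\omega\big(C\varepsilon\sqrt{\log n};\,\Theta+\Theta'\big)\le C'\big(\omega_*(\Theta)+\omega_*(\Theta')\big),$$
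with $C'$ independent of the two balls. Hence $b_w\le C(\log n)^{-4}$. Theorem 1(ii), with $\eta=1/\log n$, provides $T_n$ such that
$$R(T_n,\Theta)\le(1+C/\log n)\rho_\Theta\qquad\text{for all }\Theta\in\mathcal B_n.\tag{16}$$

Now fix $\Theta=B^s_{p,r}(M)$ in the stated range, which forces $s>\gamma$. By (4), for $h\in\Theta$ and every integer $J\ge0$,
$$\|h\|^2\le2^{2J(\nu+\mu)}\|h\|_*^2+C2^{-2J(s-\gamma)}.$$
Optimizing over $J$ gives
$$\omega_*(\Theta)^2\le C(\log n/n)^{(s-\gamma)/(s-\gamma+\nu+\mu)}.$$

Next choose $j$ with $2^{j(2s+2\nu+1)}\asymp n$. The functions $M2^{-j(s+1/2)}\sum_k\pm\psi_{j,k}$ belong to $\Theta$. By (3) and (10), $\|K\psi_{j,k}\|\le C2^{-j\nu}$, so changing one sign moves $Ku$ by at most $C\varepsilon$. Given the other signs, every test of that sign has average error probability bounded below. Summing over the $2^j$ coordinates, as in Assouad's argument, yields
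$$R_\varepsilon(\Theta)^2\ge c2^{-2js}\ge c\,n^{-s/(s+\nu+1/2)}.$$

The condition $(1-2\mu)s>(2\nu+1)\gamma$ is equivalent to
$$\frac{s-\gamma}{s-\gamma+\nu+\mu}>\frac{s}{s+\nu+1/2}.$$
Hence $\rho_\Theta=(1+o(1))R_\varepsilon(\Theta)$, and (16) completes the proof. ∎
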